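\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\IZA{\mathcal{IZA}}
\def\IZR{\mathcal{IZR}}
\def\IZE{\mathcal{IZE}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Limits of Aggregating Preliminary Data for Finding Feasible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many simulation observations can be saved in feasibility determination by aggregating preliminary data across systems, as Zhou, Andrad\'ottir, Kim, and Park propose for their indifference-zone relaxation procedures. An aggregation procedure takes preliminary samples of predetermined sizes, shares them among the $k$ systems, and then finishes each system on its own. We treat independent normal systems with bounded standardized gaps, a fixed confidence level $1-\alpha\ge 1/2$, and $k\to\infty$. Let $B\asymp k\log k$ be the cost of a sequential Bonferroni procedure with known variances. Every valid aggregation procedure needs $(1/4-o(1))B$ observations in expectation. With known variances, a procedure tuned to the configuration attains this bound.

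Our main result concerns one constraint, a known common variance, bounded means, and a common preliminary sample size $n_0=o(\log k)$. We find the least cost, averaged over labelings, to first order at every configuration whose acceptable systems stay away from the ends of the indifference zone. A procedure must act as if $m^*$ further systems lay at each end, where $m^*\in[\sqrt k,k]$ is determined by the orthogonal polynomials of the means. One procedure attains the bound at all such configurations. If all systems are desirable and are divided equally among $J$ evenly spaced means in a fixed interval, aggregation multiplies the optimal cost by $\min\{1,\frac12+J\log(n_0^{-1}\log k)/\log k\}+o(1)$. It therefore halves the cost when these means are concentrated, and saves nothing to first order when they are scattered.

\medskip
\noindent{\em Subject classification:} Simulation, Ranking and Selection, Feasibility Check, Lower Bounds, Moment Problem
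\end{abstract}

\section{Introduction}

Ranking and selection compares finitely many systems through stochastic simulation. One of its basic tasks is to find the systems whose expected performance measures meet given thresholds. Andrad\'ottir and Kim (2010) and Batur and Kim (2010) give fully sequential indifference-zone (IZ) procedures for this task. These procedures are calibrated for means that lie one tolerance level from a threshold, and they oversample systems that lie farther away.

Zhou et al.\ (2025) reduce this waste in two ways. Their procedure $\IZR$ runs several relaxed tolerance levels side by side, and their procedure $\IZE$ estimates a relaxed level from preliminary observations of each system. Because these estimates are noisy, they end by proposing to aggregate the preliminary data of different systems. Aggregated data could do more than select tolerance levels. All of the procedures above divide the error probability among the $k$ systems, as if every system were at an end of the IZ. If the preliminary data showed that few systems are there, each system could be allowed a much larger error probability.

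Related work shows that such counts matter. For two known distributions, Malloy and Nowak (2014) show that the cost per coordinate of coordinate-wise sequential recovery is logarithmic in the number of exceptional coordinates, when that number is given. Gu, Li, and Xu (2025) obtain a sharp result of the same kind for counting noisy bits, with the number unknown and sampling fully adaptive. For selecting the best several arms of a bandit, Simchowitz, Jamieson, and Recht (2017) and Chen, Li, and Qiao (2017) prove lower bounds, up to constants, in which the logarithm of a count is divided by a squared gap. Estimated counts are used in plug-in Bonferroni tests (Finner and Gontscharuk 2009), and Brennan, Vinayak, and Jamieson (2020) estimate the number of large effects from a cheap pilot experiment. To our knowledge, it is not known what a single round of sharing can save when validity is required at every configuration.

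In this paper, we first allow any number of constraints and any predetermined preliminary sample sizes. Without sharing, the optimal cost is $(1-\alpha+o(1))B$, where $B$ is the Bonferroni benchmark in (\ref{eq:B}). With sharing, the cost is at least $(1/4-o(1))B$, and the constant is best possible when variances are known.

We then treat preliminary samples of size $o(\log k)$, whose own cost is negligible. This includes the fixed sizes used by $\IZE$. For one constraint and a common variance, we identify the number $m^*$ of systems that can be placed at the ends of the IZ without visibly changing the preliminary data. This number gives a lower bound at every bounded configuration. A new procedure, $\IZA$, matches the bound when the variance is known and no acceptable system is near an end of the IZ. A second version of $\IZA$ is valid for unknown and unequal variances. The two mean configurations of Zhou et al.\ (2025) turn out to be the extreme cases. Concentrated means give $m^*=k^{1/2+o(1)}$. Means scattered evenly over a fixed interval give $m^*=k^{1-o(1)}$, even if the interval is far from the threshold.

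Our proofs draw on several earlier ideas. The constant $1/4$ comes from the detection boundary for sparse normal mixtures (Ingster 1997, Donoho and Jin 2004). We use moment matching as in Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2020), together with the classical theory of the largest atom compatible with given moments (Krein and Nudel'man 1977). To pass from random to fixed configurations, we use a comparison of the type studied by Greenshtein and Ritov (2009) and Han and Niles-Weed (2024), which we prove by the blanket decomposition of Balle et al.\ (2019).

Section~\ref{sec:back} defines the problem, and Section~\ref{sec:any} treats preliminary samples of any size. Section~\ref{sec:short} proves the lower bound for short samples, and Section~\ref{sec:iza} gives the matching procedure. Section~\ref{sec:config} evaluates the bound for particular configurations. Section~\ref{sec:concl} concludes.

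\section{Background}\label{sec:back}

There are $k$ systems and a fixed number $s$ of constraints, with thresholds $q_\ell$ and tolerance levels $\epsilon_\ell>0$.

\begin{assumption}\label{as:normal}
The observations of system $i$ are independent $s$-variate normal vectors with mean $y_i$ and positive definite covariance matrix $\Sigma_i$. Different systems are simulated independently.
\end{assumption}

System $i$ is desirable if $y_i\in\mathcal D$, unacceptable if $y_i\in\mathcal U$, and acceptable otherwise, where
\[
\mathcal D=\{x: x_\ell\le q_\ell-\epsilon_\ell\text{ for all }\ell\},\qquad
\mathcal U=\{x: x_\ell\ge q_\ell+\epsilon_\ell\text{ for some }\ell\}.
\]
A system is \emph{misclassified} if it is desirable and declared infeasible, or unacceptable and declared feasible. A procedure is \emph{valid} if, for every configuration $(y_1,\ldots,y_k)$, it terminates almost surely and misclassifies no system with probability at least $1-\alpha$. Our lower bounds let the procedure know the $\Sigma_i$, so they also cover procedures that must estimate them. We write $N_i$ for the number of observations of system $i$ and $N=\sum_iN_i$.

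\begin{definition}
An \emph{aggregation procedure} first takes $n_{0i}\ge0$ preliminary observations of each system $i$, where the $n_{0i}$ are nonrandom. Let $Z$ consist of all preliminary observations and any auxiliary randomization. The stopping time and the decision for system $i$ may depend on $Z$ and on the later observations of system $i$, but on nothing else. The procedure is \emph{separable} if every $n_{0i}$ is zero.
\end{definition}

Both $\IZR$ and $\IZE$ are separable in this sense, since they handle each system using only its own data. An aggregation procedure may use $Z$ to choose tolerance levels, error probabilities, and continuation regions of any shape. It may also reuse the preliminary observations in its monitoring statistics.

Let $\|x\|_i=(x^\top\Sigma_i^{-1}x)^{1/2}$, and let $\dist_i$ be the associated distance. Define
\begin{equation}\label{eq:B}
L=\log k,\qquad \Delta_i=\max\{\dist_i(y_i,\mathcal U),\dist_i(y_i,\mathcal D)\},\qquad B=\sum_{i=1}^k\frac{2L}{\Delta_i^2}.
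\end{equation}
Throughout, $\alpha\in(0,1/2]$ is fixed and $k\to\infty$. Statements about cost refer to configurations with all $\Delta_i$ in a fixed compact subset of $(0,\infty)$, so that $B\asymp kL$. Error terms are uniform over the configurations and procedures under consideration. Validity is always required at all configurations. We use the facts that $1+\chi^2$ is multiplicative over product measures and that total variation is at most $\sqrt{\chi^2}$.

The next lemma is where the absence of later sharing enters our lower bounds.

\begin{lemma}\label{lem:budget}
Let a valid aggregation procedure be run with random means, under a law $\Q$. Suppose that the pairs (mean, preliminary data) of the systems in a set $S$ are independent of one another and of those of the remaining systems. Let $e_i=\Q\{\text{system $i$ is misclassified}\mid Z\}$. Then
\[
\Q\Big\{\sum_{i\in S}e_i>L\Big\}\le\frac{\alpha}{1-1/k}.
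\]
\end{lemma}
\begin{proof}
Given $Z$, the means of the systems in $S$ are independent, and hence so are their misclassification events. The conditional probability that one of these events occurs is at least $1-\exp(-\sum_{i\in S}e_i)$. Its expectation is at most $\alpha$, and Markov's inequality gives the result.
\end{proof}

\section{Aggregation with Preliminary Samples of Any Size}\label{sec:any}

In this section, we bound the cost of all aggregation procedures (Section~\ref{sec:anylow}) and show that the bound can be attained (Section~\ref{sec:anyup}).

\subsection{Lower Bound}\label{sec:anylow}

\begin{theorem}\label{thm:any}
Under Assumption~\ref{as:normal}, the following statements hold.
\begin{enumerate}
\item[(a)] Every valid separable procedure has $\E N\ge(1-\alpha-o(1))B$.
\item[(b)] With $r_i=n_{0i}\Delta_i^2/(2L)$, every valid aggregation procedure has
\[
\E N\ge\sum_{i=1}^k\Big[r_i+(1-\alpha)\big(\tfrac12-2r_i\big)_+\Big]\frac{2L}{\Delta_i^2}-o(B)\ge\big(\tfrac14-o(1)\big)B.
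\]
In particular, $\E N\ge(\frac{1-\alpha}2-o(1))B$ if $\max_in_{0i}=o(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\gamma_i=1$ in case (a) and $\gamma_i=\frac12-r_i$ in case (b), and let $\eta_i=k^{\gamma_i-1}/L$. Let $v_i^+\in\mathcal U$ and $v_i^-\in\mathcal D$ be nearest points to $y_i$. Write $\Pr$ for the law at the given configuration. Under $\Q$, independently for each $i$, the mean $y_i$ is replaced by $v_i^+$ with probability $\eta_i$ and by $v_i^-$ with probability $\eta_i$.

Let $\Lambda_i^\pm(n)$ be the likelihood ratio of $v_i^\pm$ against $y_i$ for the first $n$ observations, and put $\Lambda_i^\pm=\Lambda_i^\pm(n_{0i})$. The density of $Z$ under $\Q$ relative to $\Pr$ is $\prod_i\phi_i$, where
\[
\phi_i=1+\eta_i(\Lambda_i^+-1)+\eta_i(\Lambda_i^--1).
\]
In case (a), $\phi_i=1$. In case (b), $\E(\Lambda_i^\pm)^2\le e^{n_{0i}\Delta_i^2}=k^{2r_i}$, so $\phi_i$ has variance at most $4/(kL^2)$. Thus the two laws of $Z$ are $o(1)$ apart in total variation, and $\Pr\{\max_i\phi_i>2\}\le4/L^2$. By Lemma~\ref{lem:budget}, the event $\mathcal E=\{\sum_ie_i\le L,\ \max_i\phi_i\le2\}$ has $\Pr(\mathcal E)\ge1-\alpha-o(1)$.

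Let $b_i^+$ be the probability, given $Z$, that system $i$ is declared feasible when its later observations have mean $v_i^+$. Define $b_i^-$ in the same way with ``infeasible'' and $v_i^-$. Bayes' rule gives $e_i\ge\eta_i(\Lambda_i^+b_i^++\Lambda_i^-b_i^-)/\phi_i$. Let
\[
F_i=\{\Lambda_i^+b_i^++\Lambda_i^-b_i^-\le2L^3k^{-\gamma_i}\}.
\]
On $\mathcal E\setminus F_i$ we have $e_i>L^2/k$. Hence $\sum_i\Pr(\mathcal E\setminus F_i)\le k/L$.

Fix $\delta>0$ and let $n_i=\lfloor2(\gamma_i-\delta)L/\Delta_i^2\rfloor$. Suppose that $n_i\ge n_{0i}$, and let $A$ be the event that $N_i\le n_i$ and system $i$ is declared feasible. Then $\E[\Lambda_i^+(n_i)\mathbf 1_A\mid Z]\le\Lambda_i^+b_i^+$. Under $\Pr$, the variable $\log\Lambda_i^+(n_i)$ has mean at least $-(\gamma_i-\delta)L$ and variance at most $2L$. Splitting according to whether $\Lambda_i^+(n_i)\ge k^{-\gamma_i+\delta/2}$, we obtain
\[
\Pr(F_i\cap A)\le2L^3k^{-\delta/2}+\frac{8}{\delta^2L}=o(1).
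\]
The same argument applies to the other decision, so $\Pr\{N_i>n_i\}\ge\Pr(\mathcal E)-\Pr(\mathcal E\setminus F_i)-o(1)$. Since $(n_i-n_{0i})_+=O(L)$ for every $i$,
\[
\E N\ge\sum_i\big[n_{0i}+(1-\alpha)(n_i-n_{0i})_+\big]-o(kL).
\]
Letting $\delta\downarrow0$ proves (a) and the first inequality in (b). For the second, $\alpha\le1/2$ gives $r+(1-\alpha)(\frac12-2r)_+\ge r+(\frac14-r)_+\ge\frac14$.
\end{proof}

\subsection{Attaining the Bound}\label{sec:anyup}

Part (a) of the next theorem is the standard sequential likelihood ratio construction, which goes back to Schwarz (1962), with a Bonferroni correction. We include it because part (b) builds on it.

\begin{theorem}\label{thm:attain}
Suppose that Assumption~\ref{as:normal} holds and the $\Sigma_i$ are known.
\begin{enumerate}
\item[(a)] There is a valid separable procedure with $\E N\le(1+o(1))B$.
\item[(b)] For each configuration, there is a valid aggregation procedure with $\E N\le(\frac14+o(1))B$ at that configuration.
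\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar Y_i(n)$ be the mean of the first $n$ observations, and let $c_n(\beta)=\sqrt s+\sqrt{2\log(n(n+1)/\beta)}$. Say that ``feasible'' is \emph{supported at level $\beta$} at time $n$ if $\sqrt n\dist_i(\bar Y_i(n),\mathcal U)>c_n(\beta)$. Define support for ``infeasible'' with $\mathcal D$ in place of $\mathcal U$. The norm of a standard normal vector exceeds $\sqrt s+x$ with probability at most $e^{-x^2/2}$. Hence a wrong decision is ever supported at level $\beta$ with probability at most $\beta$. Some decision is eventually supported, by the law of large numbers.

Let $W_i\in\{\mathcal U,\mathcal D\}$ be at distance $\Delta_i$ from $y_i$, and let $a_i$ be the decision that is wrong on $W_i$. Suppose that $\log(1/\beta)\le(\gamma+o(1))L$, and fix $\delta>0$. The same tail bound shows that, for some $c>0$ and all large $k$,
\begin{equation}\label{eq:support}
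\Pr\{a_i\text{ is not supported at level $\beta$ at time }n\}\le e^{-cn}\quad\text{for }n\ge2(\gamma+\delta)L/\Delta_i^2.
\end{equation}
For (a), stop when a decision is supported at level $\beta_0=\alpha/(2k)$, and sum (\ref{eq:support}) with $\gamma=1$.

For (b), build the given configuration into the procedure. Take $n_{0i}=\lceil L/(2\Delta_i^2)\rceil$ and $z=\sqrt s+\sqrt{2\log(kL)}$. Raise an \emph{alarm} if $\sqrt{n_{0i}}\,\|\bar Y_i(n_{0i})-y_i\|_i>z$ for some $i$. With $\Phi$ the standard normal distribution function, put
\[
p=\Phi(\sqrt{L/2}-z)=k^{-1/4+o(1)},\qquad m_0=\log(2/\alpha)/p,\qquad\beta_1=\alpha/(2m_0).
\]
From time $n_{0i}$ on, make a decision as soon as it is supported at level $\beta_0$. If there was no alarm, also make decision $a_i$ as soon as it is supported at level $\beta_1$.

Consider any true means $y_i'$. Errors at level $\beta_0$ have total probability at most $\alpha/2$. Any other error requires that there be no alarm and that $a_i$ be supported at level $\beta_1$ for a system with $y_i'\in W_i$. If there are at most $m_0$ such systems, this has probability at most $m_0\beta_1=\alpha/2$. Otherwise, each of them independently raises the alarm with probability at least $p$, as is seen by projecting on $y_i'-y_i$. The probability of no alarm is then at most $e^{-pm_0}=\alpha/2$. Thus the procedure is valid.

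At the given configuration, an alarm has probability at most $1/L$. By (\ref{eq:support}), $\Pr\{N_i>n\}$ is at most $1/L+e^{-cn}$ for $n\ge2(\frac14+\delta)L/\Delta_i^2$, and at most $e^{-cn}$ for $n\ge2(1+\delta)L/\Delta_i^2$. Sum over $n$ and $i$, and let $\delta\downarrow0$.
\end{proof}

\begin{remark}\label{rem:coin}
The factor $1-\alpha$ is attained by randomization. With probability $\alpha-\alpha'$, answer arbitrarily after the preliminary stage. Otherwise, run a procedure with error probability $\alpha'$. If the preliminary stage costs $o(kL)$ and the first-order cost does not depend on $\alpha'$, then letting $\alpha'\downarrow0$ slowly multiplies that cost by $1-\alpha$. In particular, the optimal separable cost with known variances is $(1-\alpha+o(1))B$.
\end{remark}

\section{Aggregation with Short Preliminary Samples}\label{sec:short}

The procedure in Theorem~\ref{thm:attain}(b) spends almost all of its effort on the preliminary stage, and it relies on a correct guess of every mean. In this section, we consider short preliminary samples and average the cost over the $k!$ labelings of a configuration. We write $\bar{\E}N$ for this average, which equals $\E N$ for a procedure that ignores labels. Section~\ref{sec:hidden} defines the hidden count, and Section~\ref{sec:shortlow} proves the lower bound.

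\begin{assumption}\label{as:short}
There is one constraint, with threshold $0$ and fixed tolerance level $\epsilon\in(0,1/2]$. The systems have a fixed common variance $\sigma^2$ and a common preliminary sample size $n_0$, with $2\le n_0=o(L)$. The cost is evaluated at configurations with $|y_i|\le1/2$ for all $i$.
\end{assumption}

Any fixed bound on the means reduces to $1/2$ by a change of units. Under Assumption~\ref{as:short}, $\Delta_i=(|y_i|+\epsilon)/\sigma$.

\subsection{The Hidden Count}\label{sec:hidden}

Let $\lambda=L/n_0$, so that $\lambda\to\infty$ and $\lambda\le L$. Define
\begin{equation}\label{eq:mstar}
H_M=\min_{f\text{ monic},\ \deg f=M}\ \sum_{i=1}^kf(y_i)^2,\qquad m^*=\max_{M\ge0}\ \min\{H_M,\ \sqrt k\,\lambda^M\}.
\end{equation}
We call $m^*$ the \emph{hidden count}. The number $H_M$ is the residual sum of squares when $y_i^M$ is regressed on the lower powers of $y_i$. We have $H_0=k$, and multiplying $f$ by $x$ shows that $H_{M+1}\le H_M$. Hence $\sqrt k\le m^*\le k$, and the maximum in (\ref{eq:mstar}) is attained at some
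\[
M\le M_k:=\lceil L/(2\log\lambda)\rceil=o(L).
\]
In particular, $C^{M_k}=k^{o(1)}$ for every constant $C>0$. The minimizing $f$ can be taken to have all its zeros in $[-1/2,1/2]$, because projecting a zero onto this interval does not increase any $|f(y_i)|$.

Let $G=k^{-1}\sum_i\delta_{y_i}$, where $\delta_x$ is the unit mass at $x$, and let $a=n_0/\sigma^2=o(L)$. The preliminary sample mean of a system with mean $\theta$ has the $N(\theta,1/a)$ density $p_\theta$. We write $p_G=\int p_\theta\,G(d\theta)$.

We use the solution of the truncated Hausdorff moment problem (Krein and Nudel'man 1977, Chapter III; Schm\"udgen 2017, Chapter 10). Let $\mathcal L$ be a linear functional on the real polynomials of degree at most $2M$. Suppose that $\mathcal L(f^2)\ge0$ whenever $\deg f\le M$, and $\mathcal L((1-x^2)f^2)\ge0$ whenever $\deg f\le M-1$. Then $\mathcal L$ is integration against a positive measure on $[-1,1]$.

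\begin{lemma}\label{lem:hide}
Under Assumption~\ref{as:short}, there is a probability measure $G'$ on $[-1,1]$ such that
\[
G'\ge\tfrac12G+\frac{m^*}{k^{1+o(1)}}(\delta_\epsilon+\delta_{-\epsilon})\qquad\text{and}\qquad\chi^2(p_{G'}\,\|\,p_G)\le\frac1k.
\]
\end{lemma}

\begin{proof}
Let $M\le M_k$ attain $m^*$, and put $h=H_M/k>0$. The monic orthogonal polynomials $\pi_0,\ldots,\pi_M$ of $G$ satisfy $\int\pi_j^2\,dG=H_j/k\ge h$ and $|\pi_j(\pm\epsilon)|\le1$. Expanding in this basis and applying the Cauchy--Schwarz inequality gives
\[
f(\pm\epsilon)^2\le\frac{M+1}{h}\int f^2\,dG\qquad\text{for }\deg f\le M.
\]
Set $\eta=h/(4(M+1))$ and $\mathcal L(g)=\int g\,dG-\eta g(\epsilon)-\eta g(-\epsilon)$. In the required degrees, $\mathcal L(f^2)\ge\frac12\int f^2dG$ and $\mathcal L((1-x^2)f^2)\ge(\frac34-\frac12)\int f^2dG$. Thus $\mathcal L$ is represented by a positive measure on $[-1,1]$. Adding $\eta(\delta_\epsilon+\delta_{-\epsilon})$ to it gives a probability measure $G''$ whose moments agree with those of $G$ up to order $2M$.

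We next show that the higher moments differ by an amount proportional to $h$. Let $\bar y$ be the mean of $G$, and let $\Gamma_j=\int(x-\bar y)^j\,d(G''-G)$. For $j>2M$, divide $(x-\bar y)^j$ by $\pi_M^2$. The remainder has degree less than $2M$ and contributes nothing to $\Gamma_j$. The quotient is the complete homogeneous symmetric polynomial of degree $j-2M$ in $x-\bar y$ and the $2M$ numbers $z-\bar y$, where $z$ runs over the zeros of $\pi_M^2$. On $[-1,1]$ its absolute value is at most $\binom j{2M}(3/2)^{j-2M}\le3^j$. Since $\int\pi_M^2\,dG''=\int\pi_M^2\,dG=h$, we obtain $|\Gamma_j|\le2h\cdot3^j$.

Jensen's inequality gives $p_G\ge e^{-a/8}p_{\bar y}$. Also, $\int p_\theta p_{\theta'}/p_{\bar y}=e^{a(\theta-\bar y)(\theta'-\bar y)}$. Therefore
\[
\chi^2(p_{G''}\,\|\,p_G)\le e^{a/8}\sum_{j>2M}\frac{a^j\Gamma_j^2}{j!}\le4h^2e^{10a}\frac{(9a)^{2M}}{(2M)!}
=h^2\lambda^{-2M}\cdot4e^{10a}\frac{(9L/\sigma^2)^{2M}}{(2M)!}.
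\]
Because $a=o(L)$, $M=o(L)$, and $n!\ge(n/e)^n$, this is at most $(\kappa h\lambda^{-M})^2$ for some $\kappa\ge1$ with $\kappa=k^{o(1)}$. Let
\[
w=\tfrac12\min\{1,\ \lambda^M/(\kappa h\sqrt k)\},\qquad G'=(1-w)G+wG''.
\]
Mixing multiplies the divergence by $w^2$, which makes it at most $1/k$. Finally, $kw\eta\ge m^*/(8\kappa(M+1))$.
\end{proof}

\subsection{Lower Bound}\label{sec:shortlow}

Let $\mu=\sum_j\delta_{y_j}+m^*(\delta_\epsilon+\delta_{-\epsilon})$. This is the configuration with $m^*$ systems added at each end of the IZ. For $v\ge\epsilon$, put $m^+(v)=\mu([\epsilon,v])$ and $m^-(v)=\mu([-v,-\epsilon])$. With $\psi(x)=x^2/(2\sigma^2)$, define
\begin{equation}\label{eq:T}
t^\pm(x)=\begin{cases}\displaystyle\max_{v\ge\epsilon}\frac{\log m^\pm(v)}{\psi(v\mp x)},&\text{if }\pm x<\epsilon,\\ \infty,&\text{otherwise},\end{cases}
\qquad t(x)=\min\{t^+(x),t^-(x)\},\qquad T=\sum_{i=1}^kt(y_i).
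\end{equation}
The quantities $t^+(x)$ and $t^-(x)$ will be the times needed to declare a system with mean $x$ feasible and infeasible, respectively. Since $m^*\le m^\pm(v)\le2k$,
\begin{equation}\label{eq:sandwich}
\frac{\log m^*}{L}\,B\le T\le\frac{\log(2k)}{L}\,B.
\end{equation}
The first inequality is an equality when all systems are desirable.

\begin{theorem}\label{thm:short}
Under Assumptions~\ref{as:normal} and~\ref{as:short}, every valid aggregation procedure has
\[
\bar{\E}N\ge(1-\alpha-o(1))\,T.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: three laws.} Under $\Pr$, let the means $\theta_1,\ldots,\theta_k$ be a uniformly random permutation of $y_1,\ldots,y_k$. Let $X_i$ be the preliminary sample means. The preliminary residuals are independent of all $\theta_i$ and $X_i$, so we regard them as auxiliary randomization. Put $K=\lfloor ke^{-2a}/L\rfloor=k^{1-o(1)}$. Obtain $\tilde\Pr$ from $\Pr$ by replacing $\theta_1,\ldots,\theta_K$ with independent draws from $G$. Obtain $\Q$ in the same way with the measure $G'$ of Lemma~\ref{lem:hide}.

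By Lemma~\ref{lem:shuffle} in the appendix, for each $i\le K$ the laws of $(\theta_i,Z)$ under $\Pr$ and $\tilde\Pr$ are $o(1)$ apart in total variation. The same is then true of the laws of $N_i$. The $\chi^2$ divergence between the laws of $Z$ under $\Q$ and $\tilde\Pr$ is at most $(1+1/k)^K-1=o(1)$. Define $e_i$ under $\Q$ as in Lemma~\ref{lem:budget}, and set
\[
\mathcal E=\Big\{\sum_{i\le K}e_i\le L\Big\},\qquad F_i=\{e_i\le L^2/K,\ |X_i|\le\sqrt\lambda\}.
\]
On $\mathcal E$, at most $K/L$ of the $e_i$ exceed $L^2/K$. Since $\lambda\to\infty$, we have
\begin{equation}\label{eq:good}
\tilde\Pr(\mathcal E)\ge1-\alpha-o(1),\qquad\sum_{i\le K}\tilde\Pr(\mathcal E\setminus F_i)=o(K).
\end{equation}

\emph{Step 2: conditional error probabilities.} Fix $i\le K$. Let $b_i(u)$ be the probability, given $Z$, that system $i$ is misclassified when its mean is $u$. On $F_i$, for all $u,u'\in[-1,1]$,
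\[
\big|\log\big(p_u(X_i)/p_{u'}(X_i)\big)\big|\le a(2\sqrt\lambda+1)=o(L).
\]
Thus the posterior law of $\theta_i$ is within a factor $k^{o(1)}$ of its prior law, under both $\Q$ and $\tilde\Pr$. Lemma~\ref{lem:hide} gives $\mu\le k^{1+o(1)}G'$. Consequently,
\begin{equation}\label{eq:bmu}
\int b_i\,d\mu\le k^{1+o(1)}e_i\le k^{o(1)}\qquad\text{on }F_i.
\end{equation}
Since $G\le\mu/k$, it also follows that $\tilde\Pr\{F_i,\text{ system $i$ is misclassified}\}\le k^{-1+o(1)}$.

\emph{Step 3: early correct decisions.} Fix $\delta\in(0,1)$. Condition on a value of $Z$ in $F_i$ and on $\theta_i=x<\epsilon$. Let $n=\lfloor(1-\delta)t(x)\rfloor$, and let $A$ be the event that system $i$ is declared feasible after at most $n$ later observations. If $v$ attains $t^+(x)$, then $n\psi(v-x)\le(1-\delta)\log m^+(v)=O(L)$. Let $\xi$ be the standardized mean of the first $n$ later observations. For $u\in[\epsilon,v]$ and $|\xi|\le L^{1/4}$, their likelihood ratio for $u$ against $x$ is
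\[
\exp\big\{\xi\sqrt{2n\psi(u-x)}-n\psi(u-x)\big\}\ge m^+(v)^{-(1-\delta)}k^{-o(1)}.
\]
Multiply by the indicator of $A\cap\{|\xi|\le L^{1/4}\}$, take expectations, and integrate over $[\epsilon,v]$ against $\mu$. This gives
\[
\int b_i\,d\mu\ge m^+(v)^{\delta}k^{-o(1)}\,\tilde\Pr\{A,\ |\xi|\le L^{1/4}\mid Z,\theta_i=x\}.
\]
By (\ref{eq:bmu}) and $m^+(v)\ge\sqrt k$, the conditional probability of $A$ is $o(1)$. The decision ``infeasible'' for $x>-\epsilon$ is handled symmetrically. Every other decision is a misclassification and is covered by Step 2. Hence
\begin{equation}\label{eq:early}
\tilde\Pr\{F_i,\ N_i\le(1-\delta)t(\theta_i)\}=o(1).
\end{equation}

\emph{Step 4: summation.} Every $t(y_j)$ is at most $\bar t=\log(2k)/\psi(\epsilon)=O(L)$. Under $\tilde\Pr$, the sum $\sum_{i\le K}t(\theta_i)$ has mean $KT/k$ and standard deviation at most $\bar t\sqrt K$. By (\ref{eq:good}) and (\ref{eq:early}),
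\[
\sum_{i\le K}\tilde\E\min\{N_i,\bar t\}\ge(1-\delta)\tilde\E\Big[\mathbf 1_{\mathcal E}\sum_{i\le K}t(\theta_i)\Big]-o(KL)\ge(1-\delta)(1-\alpha)\frac{KT}k-o(KL).
\]
By Step 1, the same bound holds under $\Pr$. The argument applies to any set of $K$ labels. Averaging over these sets and letting $\delta\downarrow0$ completes the proof, since $T\asymp kL$.
\end{proof}

\section{Indifference-Zone Procedure with Aggregation}\label{sec:iza}

In this section, we describe a procedure for one constraint with threshold $0$ (Section~\ref{sec:proc}), prove that it is valid (Section~\ref{sec:valid}), and show that its cost matches Theorem~\ref{thm:short} (Section~\ref{sec:eff}).

\subsection{Procedure $\IZA$}\label{sec:proc}

The procedure uses the preliminary data to estimate the power sums $\sum_iy_i^j$. From these it computes upper confidence bounds on the numbers of systems in intervals just outside the IZ. Each bound is the value of a linear program over measures. The procedure then runs one boundary for each interval, with the bound in place of the Bonferroni factor $k$.

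Let $\bar Y_i(n)$ and $S_i^2(n)$ now denote the mean and variance, with divisor $n$, of the first $n$ later observations of system $i$. The two versions of the procedure differ only in the statistic
\[
V_{in}(x)=\frac{nx^2}{2\sigma_i^2}\quad\text{(known variances)},\qquad
V_{in}(x)=\frac{n-1}2\log\Big(1+\frac{x^2}{S_i^2(n)}\Big)\quad\text{(unknown variances)}.
\]
Algorithm~\ref{alg:iza} gives the details. Neither version needs a bound on the means.

\begin{algorithm}[!htb]
\caption{Procedure $\IZA$}\label{alg:iza}
\smallskip
\noindent[{\bf Setup}:] Choose $n_0\ge2$. Set $\omega=4/\alpha$, $\bar\tau=\lceil L^2\rceil$, and $v_\tau=\epsilon+\tau/L$ for $\tau=0,\ldots,\bar\tau$.

\smallskip
\noindent[{\bf Initialization}:] Take preliminary observations $Y'_{i1},\ldots,Y'_{in_0}$ of each system, with mean $X_i$. Compute the complex numbers
\[
\zeta_i=X_i+\sqrt{-1}\,(Y'_{i1}-Y'_{i2})/\sqrt{2n_0},
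\]
and set $\hat R=\omega\max_i|\zeta_i|$.

\smallskip
\noindent[{\bf Aggregation}:] Let $\mathcal C$ be the set of positive measures $\nu$ on $\mathbb R$ that have total mass $k$ and satisfy
\[
\Big|\int x^j\,\nu(dx)-\operatorname{Re}\sum_i\zeta_i^j\Big|\le\omega j\sqrt k\,\hat R^j\qquad\text{for all integers }1\le j\le L.
\]
For $\tau<\bar\tau$, let $\hat m_\tau^\pm=\max\{1,\ \sup_{\nu\in\mathcal C}\nu(\pm[\epsilon,v_{\tau+1}])\}$, which is $1$ if $\mathcal C$ is empty. Let $\hat m_{\bar\tau}^\pm=k$. Set $\beta_\tau^\pm=\alpha/[4(\bar\tau+1)\hat m_\tau^\pm]$.

\smallskip
\noindent[{\bf Feasibility Check}:] Sample each system $i$ until, at some $n\ge2$, one of the following applies.
\begin{itemize}
\item If $\bar Y_i(n)<\epsilon$ and $V_{in}(v_\tau-\bar Y_i(n))\ge\log(n(n-1)/\beta_\tau^+)$ for all $\tau$, declare it feasible.
\item Otherwise, if $\bar Y_i(n)>-\epsilon$ and $V_{in}(v_\tau+\bar Y_i(n))\ge\log(n(n-1)/\beta_\tau^-)$ for all $\tau$, declare it infeasible.
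\end{itemize}
\end{algorithm}

\subsection{Statistical Guarantee of $\IZA$}\label{sec:valid}

Let $\rho_i=|\zeta_i-y_i|$ and $R=\max_i(|y_i|+\rho_i)$.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{as:normal} with $s=1$, for all means and variances and every $z>0$,
\[
\Pr\Big\{\Big|\sum_i(\zeta_i^j-y_i^j)\Big|>zj\sqrt k\,R^j\text{ for some }j\ge1\Big\}\le\frac2{z^2},\qquad\Pr\{\hat R<R\}\le\frac1\omega.
\]
Consequently, $\sum_i\delta_{y_i}\in\mathcal C$ with probability at least $1-\alpha/2$.
\end{lemma}

\begin{proof}
The real and imaginary parts of $\zeta_i-y_i$ are independent $N(0,\sigma_i^2/n_0)$ variables. Given the $\rho_i$, the $\zeta_i$ are therefore independent and uniform on circles centered at the $y_i$. By the mean value property, $\zeta_i^j$ has conditional mean $y_i^j$. Also, $|\zeta_i^j|\le R^j$. Chebyshev's inequality and $\sum_jj^{-2}<2$ give the first bound.

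Still conditioning on the $\rho_i$, let $i$ attain $R$. For a uniform angle $\varphi$,
\[
|\zeta_i|^2=(|y_i|-\rho_i)^2+4|y_i|\rho_i\cos^2(\varphi/2)\ge R^2\cos^2(\varphi/2).
\]
Hence $\Pr\{\hat R<R\}\le(2/\pi)\arcsin(1/\omega)\le1/\omega$. For the last claim, take $z=\omega$ and note that $2/\omega^2+1/\omega\le\alpha/2$.
\end{proof}

\begin{theorem}\label{thm:valid}
Under Assumption~\ref{as:normal} with $s=1$, both versions of $\IZA$ are valid for every $k\ge2$, every $n_0\ge2$, and all variances $\sigma_i^2>0$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:pivot}
\Pr\{\bar Y_i(n)<y_i,\ V_{in}(y_i-\bar Y_i(n))\ge z\}\le e^{-z}\qquad\text{for }z>0.
\end{equation}
With known variances, this is the normal tail bound. With unknown variances, the statistic equals $-b\log W$, where $b=(n-1)/2$ and $W$ has the $\mathrm{Beta}(b,1/2)$ distribution. Substituting $w=xw'$ in the beta integral shows that $\Pr\{W\le x\}\le x^b$ for $0<x\le1$. This gives (\ref{eq:pivot}).

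Condition on preliminary data for which $\sum_i\delta_{y_i}\in\mathcal C$, and put $v_{\bar\tau+1}=\infty$. At most $\hat m_\tau^+$ systems have means in $[v_\tau,v_{\tau+1})$. The function $V_{in}$ is increasing on $[0,\infty)$. By (\ref{eq:pivot}), each of these systems is therefore declared feasible with probability at most $\sum_{n\ge2}\beta_\tau^+/(n(n-1))=\beta_\tau^+$. Summing over $\tau$ gives at most $\alpha/4$. The desirable systems contribute at most another $\alpha/4$. Together with Lemma~\ref{lem:moments}, this bounds the error probability by $\alpha$.

Finally, every system has $y_i<\epsilon$ or $y_i>-\epsilon$. The corresponding statistics grow linearly in $n$ almost surely, so the procedure terminates.
\end{proof}

\subsection{Efficiency of $\IZA$}\label{sec:eff}

Say that a configuration has \emph{margin} $\delta_0\in(0,\epsilon]$ if no $|y_i|$ lies in $(\epsilon-\delta_0,\epsilon)$. This holds, for example, whenever there are no acceptable systems. In this subsection, we keep Assumption~\ref{as:short}, except that the variances may be any numbers in a fixed compact subset of $(0,\infty)$.

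\begin{lemma}\label{lem:count}
Fix $0<\delta\le\delta_0$, and suppose that the configuration has margin $\delta_0$. With probability $1-o(1)$, every $\nu\in\mathcal C$ satisfies
\[
\nu(\pm[\epsilon,v])\le k^{o(1)}m^\pm(v+\delta)\qquad\text{for all }v\ge\epsilon.
\]
\end{lemma}

\begin{proof}
We have $\Pr\{\rho_i>2\sigma_i\sqrt\lambda\}=k^{-2}$ and $\hat R\le\omega R$. Apply Lemma~\ref{lem:moments} with $z=L$. There is a constant $C\ge1$ such that, with probability $1-o(1)$, every $\nu\in\mathcal C$ satisfies
\begin{equation}\label{eq:momerr}
\Big|\int x^j\,\nu(dx)-\sum_iy_i^j\Big|\le2L^2\sqrt k\,(C\sqrt\lambda)^j\qquad\text{for }0\le j\le L.
\end{equation}

Let $M$ be the least integer with $H_M\le\sqrt k\,\lambda^M$. Then $1\le M\le M_k$. Minimality gives $m^*\ge\sqrt k\,\lambda^{M-1}$, so
\begin{equation}\label{eq:cross}
H_M\le\sqrt k\,\lambda^M\le Lm^*.
\end{equation}
Take $f$ attaining $H_M$, with zeros in $[-1/2,1/2]$. Let $I=[\epsilon,v]$. Move every zero of $f$ that is within $\delta/2$ of $I$ to the point $-1/2$, and call the resulting monic polynomial $\tilde f$. Then $|\tilde f|\ge(\delta/2)^M$ on $I$. If $y_i$ is at distance at least $\delta$ from $I$, then $|\tilde f(y_i)|\le(2/\delta)^M|f(y_i)|$. By the margin condition, there are at most $m^+(v+\delta)$ other systems, and each has $|\tilde f(y_i)|\le1$.

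The absolute values of the coefficients of $\tilde f^2$ sum to at most $(3/2)^{2M}$, and $2M\le L$ for large $k$. Thus (\ref{eq:momerr}) gives
\[
(\delta/2)^{2M}\nu(I)\le\int\tilde f^2\,d\nu\le(2/\delta)^{2M}H_M+m^+(v+\delta)+2L^2(3C/2)^{2M}\sqrt k\,\lambda^M.
\]
The claim follows from (\ref{eq:cross}), $m^*\le m^+(v+\delta)$, and $M=o(L)$. The other sign is symmetric.
\end{proof}

\begin{theorem}\label{thm:upper}
In the setting of this subsection, let $\psi_i(x)=x^2/(2\sigma_i^2)$ for the version with known variances and $\psi_i(x)=\frac12\log(1+x^2/\sigma_i^2)$ for the version with unknown variances. Let $t_i$ be $t(y_i)$ in (\ref{eq:T}), computed with $\psi_i$. For each fixed $\delta_0$, at every configuration with margin $\delta_0$, procedure $\IZA$ has
\[
\E N\le(1+o(1))\sum_{i=1}^kt_i.
\]
With or without a margin, $\E N\le(1+o(1))\sum_iL/\psi_i(|y_i|+\epsilon)$.
\end{theorem}

\begin{proof}
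Both choices of $\psi_i$ satisfy $\psi_i(cx)\le c^2\psi_i(x)$ for $c\ge1$. By symmetry, suppose that $t_i=t^+(y_i)$. Then $y_i<\epsilon$, so $v_\tau-y_i\ge\delta_0$ for all $\tau$. Fix $0<\delta\le\delta_0/2$. On the event of Lemma~\ref{lem:count}, for $\tau<\bar\tau$ and large $k$,
\[
\log(1/\beta_\tau^+)\le\log m^+(v_\tau+2\delta)+o(L)\le t_i\,\psi_i(v_\tau+2\delta-y_i)+o(L).
\]
It follows that
\begin{equation}\label{eq:intercept}
\log(1/\beta_\tau^+)\le\big[(1+2\delta/\delta_0)^2t_i+o(L)\big]\psi_i(v_\tau-y_i).
\end{equation}
This also holds for $\tau=\bar\tau$, because the left side is $O(L)$ and $\psi_i(v_{\bar\tau}-y_i)\to\infty$.

The later observations are independent of the preliminary data. For some $c>0$, with probability at least $1-3e^{-cn}$, we have $|\bar Y_i(n)-y_i|\le\delta$ and $S_i^2(n)\le(1+\delta)\sigma_i^2$. In that case $\bar Y_i(n)<\epsilon$ and, for all $\tau$,
\[
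V_{in}(v_\tau-\bar Y_i(n))\ge(n-1)\frac{(1-\delta/\delta_0)^2}{1+\delta}\,\psi_i(v_\tau-y_i).
\]
Compare this with (\ref{eq:intercept}), using $\psi_i(v_\tau-y_i)\ge\psi_i(\delta_0)$, $\log(n(n-1))=o(n)$, and $t_i\asymp L$. There is a constant $C_1$, not depending on $\delta$, such that for large $k$ and every $n\ge(1+C_1\delta)t_i$, the system is still undecided after $n$ later observations with probability at most $3e^{-cn}$. On the event of Lemma~\ref{lem:count}, we therefore have
\[
\E[N_i\mid Z]\le n_0+(1+C_1\delta)t_i+O(1).
\]

For arbitrary preliminary data, $\log(1/\beta_\tau^\pm)\le L+o(L)$. Apply the same argument to the end of the IZ farther from $y_i$, with $\epsilon$ in place of $\delta_0$. This gives $\E[N_i\mid Z]\le(1+o(1))L/\psi_i(|y_i|+\epsilon)$, which proves the second claim. It also shows that the exceptional event in Lemma~\ref{lem:count} contributes $o(L)$ to $\E N_i$. Letting $\delta\downarrow0$ proves the first claim.
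\end{proof}

Theorems~\ref{thm:short}, \ref{thm:valid}, and~\ref{thm:upper} together give our main result.

\begin{corollary}\label{cor:exact}
Suppose that Assumptions~\ref{as:normal} and~\ref{as:short} hold and $\sigma$ is known. Uniformly over configurations with a fixed margin, the infimum of $\bar{\E}N$ over valid aggregation procedures with preliminary sample size $n_0$ is $(1-\alpha+o(1))T$. Procedure $\IZA$, randomized as in Remark~\ref{rem:coin}, attains this value at all of these configurations.
\end{corollary}

\section{Impact of the Mean Configuration}\label{sec:config}

In this section, we evaluate $T/B$ under Assumption~\ref{as:short}. By Corollary~\ref{cor:exact} and Remark~\ref{rem:coin}, when there is a margin and $\sigma$ is known, this is asymptotically the ratio of the optimal costs with and without aggregation.

\begin{corollary}\label{cor:J}
Fix $c\in(0,1]$. Suppose that the means take $J$ distinct values that are at least $c/J$ apart, and that each value is shared by at least $ck/J$ systems. Let
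\[
\gamma=\min\Big\{1,\ \frac12+\frac{J\log\lambda}{L}\Big\}.
\]
Then $m^*=k^{\gamma+o(1)}$. Hence $T/B\ge\gamma-o(1)$, and $T/B=\gamma+o(1)$ if all systems are desirable.
\end{corollary}

\begin{proof}
Since $H_J=0$, we have $m^*\le\min\{k,\sqrt k\,\lambda^{J}\}=k^\gamma$. Now let $M\le J-1$ and $n=\lfloor J/(M+1)\rfloor\ge J/(2(M+1))$. Group the ordered values by their ranks modulo $n$. This gives $n$ disjoint sets, each containing points $x_0<\cdots<x_M$ whose consecutive gaps are at least $g=c/(2(M+1))$. For monic $f$ of degree $M$, Lagrange interpolation gives
\[
1=\sum_{r=0}^M\frac{f(x_r)}{\prod_{r'\ne r}(x_r-x_{r'})}\le\frac{2^M}{g^MM!}\max_r|f(x_r)|.
\]
Since $M!\ge((M+1)/e)^M$, each set contains a point at which $|f|\ge(c/(4e))^M$. Thus
\begin{equation}\label{eq:Hlow}
H_M\ge\frac{ck}{2(M+1)}\Big(\frac c{4e}\Big)^{2M}.
\end{equation}
For $M=\min\{J-1,M_k\}$, this is $k^{1-o(1)}$, while $\sqrt k\,\lambda^M\ge k^\gamma/\lambda$. So $m^*\ge k^{\gamma-o(1)}$. The statements about $T$ follow from (\ref{eq:sandwich}).
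\end{proof}

For fixed $n_0$, the first-order saving therefore vanishes once there are $\log k/(2\log\log k)$ such values.

\paragraph{Concentrated means.} Suppose that fixed positive fractions of the systems have means $-d$ and $d$, where $d\ge\epsilon$, and that there are no other systems. This is the single-constraint CM configuration of Zhou et al.\ (2025). Here $m^*=k^{1/2+o(1)}$, and (\ref{eq:T}) gives
\[
\frac TB\to\max\Big\{\frac12,\ \frac{(d+\epsilon)^2}{4d^2}\Big\}.
\]
Aggregation halves the cost when $d\ge(1+\sqrt2)\epsilon$, and it saves nothing to first order at the slippage configuration $d=\epsilon$.

A saving remains when the variances are unknown. Take the values $\epsilon=0.02$, $d=0.5$, $\sigma=1$, and $\alpha=0.05$ used by Zhou et al.\ (2025). By Theorem~\ref{thm:upper}, the version of $\IZA$ for unknown variances needs at most $(4.18+o(1))kL$ observations in expectation. By Theorem~\ref{thm:any}(a), every valid separable procedure needs at least $(7.02-o(1))kL$, even if it knows the variances.

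\paragraph{Scattered means.} Suppose that the $k$ means are evenly spaced over a fixed interval, or follow the single-constraint SM configuration of Zhou et al.\ (2025) with spacing proportional to $1/k$. Corollary~\ref{cor:J} applies with $J\asymp k$, so $T/B\to1$. Theorem~\ref{thm:short} needs no margin, and it gives $\bar{\E}N\ge(1-\alpha-o(1))B$. No use of short preliminary samples improves on the best separable procedure with known variance to first order. This is so even if every system is desirable by a wide margin.

\paragraph{A narrow cluster.} Suppose that the $k$ means are desirable and evenly spaced over an interval of length $\lambda^{-b}$, where $b>0$ is fixed. By rescaling and (\ref{eq:Hlow}), $H_M=k^{1-o(1)}\lambda^{-2bM}$ for $M\le M_k$. Balancing the two terms in (\ref{eq:mstar}) gives $T/B\to(1+b)/(1+2b)$. Every ratio between $1/2$ and $1$ thus occurs among configurations whose empirical distributions converge to a single point.

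\section{Conclusions}\label{sec:concl}

We have studied how far feasibility checks for independent normal systems can be improved by sharing preliminary data once. As $k\to\infty$, preliminary samples of predetermined sizes cannot reduce the cost below one quarter of the Bonferroni benchmark. Samples of size $o(\log k)$ cannot reduce it below one half of the optimal separable cost. For one constraint, a known common variance, and bounded configurations with a margin, the exact first-order cost with short samples is determined by the hidden count $m^*$ and is attained by $\IZA$. The saving depends on how well a polynomial of low degree can vanish on the means, and it disappears when they are scattered.

These savings are measured against the best separable procedure with known variances. Aggregation may still help $\IZE$ approach that benchmark. Our error terms also decay slowly, and we make no claim about the performance of $\IZA$ for moderate $k$. Random preliminary sample sizes and repeated sharing lie outside our lower bounds. We leave open the exact label-averaged cost for several constraints and for preliminary samples of order $\log k$.

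\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt
\everypar{\hangindent=2em}

Andrad\'ottir, S., S.-H. Kim. 2010. Fully sequential procedures for comparing constrained systems via simulation. \emph{Naval Research Logistics} 57, 403--421.

Balle, B., J. Bell, A. Gasc\'on, K. Nissim. 2019. The privacy blanket of the shuffle model. \emph{Advances in Cryptology (CRYPTO)}.

Batur, D., S.-H. Kim. 2010. Finding feasible systems in the presence of constraints on multiple performance measures. \emph{ACM Transactions on Modeling and Computer Simulation} 20(3).

Brennan, J., R. K. Vinayak, K. Jamieson. 2020. Estimating the number and effect sizes of non-null hypotheses. \emph{International Conference on Machine Learning}.

Cai, T. T., M. G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

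Chen, L., J. Li, M. Qiao. 2017. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. arXiv:1702.03605.

Donoho, D., J. Jin. 2004. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.

Finner, H., V. Gontscharuk. 2009. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{Journal of the Royal Statistical Society, Series B} 71, 1031--1048.

Greenshtein, E., Y. Ritov. 2009. Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes--Monograph Series} 57, 266--275.

Gu, Y., X. Li, Y. Xu. 2025. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.

Han, Y., J. Niles-Weed. 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Ingster, Yu. I. 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.

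Krein, M. G., A. A. Nudel'man. 1977. \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society.

Lepski, O., A. Nemirovski, V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Malloy, M. L., R. D. Nowak. 2014. Sequential testing for sparse recovery. \emph{IEEE Transactions on Information Theory} 60(12). arXiv:1212.1801.

Schm\"udgen, K. 2017. \emph{The Moment Problem}. Springer.

Schwarz, G. 1962. Asymptotic shapes of Bayes sequential testing regions. \emph{Annals of Mathematical Statistics} 33, 224--236.

Simchowitz, M., K. Jamieson, B. Recht. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. arXiv:1702.05186.

Wu, Y., P. Yang. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

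Zhou, Y., S. Andrad\'ottir, S.-H. Kim, C. Park. 2025. Indifference-zone relaxation procedures for finding feasible systems. arXiv:2509.04514.

\endgroup

\appendix
\section{Lemma for Section~\ref{sec:shortlow}}

\begin{lemma}\label{lem:shuffle}
Let $\theta_1,\ldots,\theta_k$ be a uniformly random permutation of $y_1,\ldots,y_k\in[-1/2,1/2]$, where $k\ge2$. Given these means, let the $X_i\sim N(\theta_i,1/a)$ be independent. Suppose that $\theta_1,\ldots,\theta_K$ are replaced by independent draws from $G$ before the $X_i$ are generated. For each $i\le K$, this changes the law of $(\theta_i,X_1,\ldots,X_k)$ by at most $9e^a\sqrt{K/(k-1)}$ in total variation.
\end{lemma}

\begin{proof}
By symmetry, take $i=1$. Write $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is jointly convex and is at most $\chi^2(p\,\|\,p')$. Moreover, $\|p-p'\|_1\le2\mathsf H(p,p')$. Let $r=\min\{p_{-1/2},p_{1/2}\}$ and $c=\int r$. For $|\theta|\le1/2$,
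\begin{equation}\label{eq:blanket}
p_\theta\ge r,\qquad\int\frac{p_\theta^2}{r}\le\int\frac{p_\theta^2}{p_{-1/2}}+\int\frac{p_\theta^2}{p_{1/2}}\le2e^a.
\end{equation}

Let $P_j$ be the law of $(X_2,\ldots,X_k)$ given that system $j$ is placed first. For $j\ne j'$, both $P_j$ and $P_{j'}$ describe a random ordering of $k-2$ common observations and one further observation. By (\ref{eq:blanket}), each common observation can be generated from the density $r/c$ with probability $c$, and from a residual density otherwise. Condition on which of them come from $r/c$ and on the values of the others. The number $n$ that come from $r/c$ is binomial with parameters $k-2$ and $c$.

A random ordering of $n$ draws from $r/c$ and one draw from $p_\theta$ has density $(n+1)^{-1}\sum_lc\,p_\theta(x_l)/r(x_l)$ relative to $n+1$ draws from $r/c$. By (\ref{eq:blanket}), its $\chi^2$ divergence from that product law is at most $2ce^a/(n+1)$. The triangle inequality, data processing, and convexity now give
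\[
\mathsf H^2(P_j,P_{j'})\le\E\frac{8ce^a}{n+1}\le\frac{8e^a}{k-1}=:u.
\]
Let $\bar P=k^{-1}\sum_jP_j$. Let $w_j$ be the posterior probability, given $(X_2,\ldots,X_k)$, that system $j$ is first, and put $D=\sum_j|w_j-1/k|$. Then
\[
\E D^2\le4\,\E\sum_j\big(\sqrt{w_j}-k^{-1/2}\big)^2=\frac4k\sum_j\mathsf H^2(P_j,\bar P)\le4u.
\]
Making $(\theta_1,X_1)$ independent of $(X_2,\ldots,X_k)$ therefore changes the law by at most $\E D/2\le\sqrt u$ in total variation.

The conditional density of $X_1$ given $(X_2,\ldots,X_k)$ is $\sum_jw_jp_{y_j}$. Since $p_G\ge r$, Minkowski's inequality and (\ref{eq:blanket}) bound its $\chi^2$ divergence from $p_G$ by $2e^aD^2$. Hence the mutual information $I(X_1;X_2,\ldots,X_k)$ is at most $8e^au$. By exchangeability and data processing, the same bound holds for each $I(X_l;X_{l+1},\ldots,X_k)$. By the chain rule, the Kullback--Leibler divergence of the law of $(X_2,\ldots,X_k)$ from the law in which $X_2,\ldots,X_K$ are redrawn independently from $p_G$ is at most $8Ke^au$. Pinsker's inequality bounds this second change by $2\sqrt{Ke^au}$. The two changes add up to at most $3\sqrt{Ke^au}\le9e^a\sqrt{K/(k-1)}$.
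\end{proof}

\end{document}
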